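# A Morse–Sard theorem for sign-constrained semilinear elliptic control with smooth non-flat data, uniform under interior penalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the nonconvex tracking problem for $-\Delta y+\phi(y)=f+u$, with $u\ge0$ and a positive quadratic control cost, and its logarithmic penalizations. The domain and data are $C^\infty$. With $\bar y$ the target, we assume that the measure of $\{|f+\Delta\bar y-\phi(\bar y)|\le t\}$ decays like a power of $t$. We prove that the stationary values have Hausdorff dimension zero. More precisely, for every $a>0$, the costs of the $\delta$-stationary controls with bounded state and adjoint state fit in $O(\delta^{-a})$ intervals of length $\delta$, uniformly in the penalty parameter. No second order condition and no regularity of the switching set is assumed. It follows that the cost converges along every bounded branch of the central path. In dimensions two and three, the proximal gradient method with a small fixed step reaches $\delta$-stationarity in $O(\delta^{-1-a})$ steps.

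## 1. The control problem

Consider

$$(\mathcal{CP}_0):\qquad \mathrm{Min}\ J_0(u):=\tfrac12\int_\Omega(y_u-\bar y)^2\,dx+\tfrac N2\int_\Omega u^2\,dx\quad\text{s.t. } u\in\mathcal U_+:=L^2(\Omega;\mathbb R_+).$$

The state $y_u$ and the adjoint state $p_u$ are the solutions in $H^2\cap H_0^1$ of

$$-\Delta y_u+\phi(y_u)=f+u,\qquad -\Delta p_u+\phi'(y_u)p_u=y_u-\bar y .$$

Throughout, $\Omega\subset\mathbb R^n$, $n\ge2$, is a bounded domain with $C^\infty$ boundary, $N>0$, and $f,\bar y\in C^\infty(\overline\Omega)$. The function $\phi$ is $C^\infty$, nondecreasing and Lipschitz.

- A control is *stationary* if $u=\max\{-p_u/N,0\}$. Its cost is then a *stationary value*. Local solutions are stationary.
- $J_0$ need not be convex, and semilinear tracking problems can have several global solutions [Pi].

Bonnans and Silva [BS] analyze interior penalties near one solution, under strict complementarity and a second order condition. Their sharpest estimate also requires a regular switching set $\{p_u=0\}$. We describe all stationary points at once, under a single hypothesis that can be checked on the data.

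**(H)** The function $g:=f+\Delta\bar y-\phi(\bar y)$ satisfies $|\{x\in\Omega:|g(x)|\le t\}|\le Ct^{\kappa_0}$ for some $C,\kappa_0>0$ and all $t>0$.

By the van der Corput sublevel estimate [CCW], (H) holds whenever $g$ has no zero of infinite order in $\overline\Omega$. In particular, it holds if $g$ is analytic near $\overline\Omega$ and not identically zero.

**Theorem 1 (Morse–Sard).** *Assume (H).*

(i) *The stationary values of $(\mathcal{CP}_0)$ form a set of Hausdorff dimension zero. In particular, $J_0$ is constant on every connected set of stationary controls.*

(ii) *For all $R,a>0$ there is $C$ with the following property for $0<\delta\le1$. Among any more than $C\delta^{-a}$ stationary controls of cost at most $R$, two are joined by a path in $\mathcal U_+$ along which $J_0$ varies by at most $\delta$.*

**Earlier work.** For smooth or analytic functionals with Fredholm Hessian, one reduces to finitely many variables and applies the theorems of Sard or Łojasiewicz [FKNSS, Si]. Here the constraint makes the reduced function nonsmooth when the switching set changes topology. A typical term is

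$$\int_{\mathbb R^n}(\xi-|x|^{2m})_+^2\,dx=c\,\xi_+^{2+n/(2m)}.$$

Sard's theorem for functions of $k$ variables holds in $C^{k-1,1}$ [Ba] and fails in $C^{k-1}$ [Wh], and the number $k$ of degenerate directions is not controlled. Nonsmooth Sard theorems are known in finite dimension for stratifiable functions [BDLS] and for selections of smooth families [BDDR]. I know of none that covers $(\mathcal{CP}_0)$.

We follow Yomdin's principle that semialgebraic approximability can replace smoothness [Yo, YC]. The main new step is to prove such approximability for the optimality system, whose nonsmoothness is located on an unknown and possibly singular set.

## 2. Penalized problem

For $0<\varepsilon\le1$, let $(\mathcal{CP}_\varepsilon)$ be the problem of minimizing $J_\varepsilon(u):=J_0(u)-\varepsilon\int_\Omega\log u$. We do not localize it. For $0\le\varepsilon\le1$ set

$$\Pi_\varepsilon(t):=\tfrac12\big(t+\sqrt{t^2+4\varepsilon/N}\big).$$

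A control is *$\delta$-stationary* for $(\mathcal{CP}_\varepsilon)$ if $u=\Pi_\varepsilon(-(p_u+e)/N)$ for some $e$ with $\|e\|_2\le\delta$. For $\varepsilon>0$ this says $\|Nu+p_u-\varepsilon/u\|_2\le\delta$. For $\varepsilon=0$ it says that $-(Nu+p_u)$ is within $\delta$ of the normal cone to $\mathcal U_+$ at $u$. Stationary means $0$-stationary.

**Theorem 2.** *Assume (H). For all $M,a>0$ there is $C$ such that, for all $\varepsilon\in[0,1]$ and $\delta\in(0,1]$, the set*

$$\{J_\varepsilon(u):\ u\text{ is }\delta\text{-stationary},\ \|(y_u,p_u)\|_\infty\le M\}$$

*can be covered by $C\delta^{-a}$ intervals of length $\delta$.*

As in [BS], we eliminate the control. For $w=(y,p)\in(H^2\cap H^1_0)^2$ define

$$F(w,\varepsilon):=\begin{pmatrix}\Delta y-\phi(y)+f+\Pi_\varepsilon(-p/N)\\ \Delta p-\phi'(y)p+y-\bar y\end{pmatrix},$$

$$\mathcal Z(M,\delta):=\{(w,\varepsilon):\ 0\le\varepsilon\le1,\ \|w\|_\infty\le M,\ \|F(w,\varepsilon)\|_2\le\delta\}.$$

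Lengths are measured in the variables $(w,\sqrt\varepsilon)\in H^2\times\mathbb R$. In these variables $F$ is Lipschitz into $L^2$ on sets bounded in $L^\infty$. Both theorems follow from the next one.

**Theorem 3 (structure).** *Assume (H). For all $M,a>0$ there is $C$ with the following property. For every $\delta\in(0,1]$ and every closed interval $\mathcal I\subset[0,1]$, possibly a point, the set $\mathcal Z(M,\delta)\cap\{\varepsilon\in\mathcal I\}$ is a union of at most $C\delta^{-a}$ subsets. Any two points of one subset are joined by a path of length at most $C\delta^{-a}$ in $\mathcal Z(C,C\delta)\cap\{\varepsilon\in\mathcal I\}$.*

*Proof of Theorems 1 and 2, given Theorem 3.* Put

$$\mathcal H_\varepsilon(p):=\min_{z\ge0}\big(\tfrac N2z^2+pz-\varepsilon\log z\big),$$

$$\mathcal L_\varepsilon(y,p):=\int_\Omega\Big[\tfrac12(y-\bar y)^2+p\,(\Delta y-\phi(y)+f)+\mathcal H_\varepsilon(p)\Big]dx .$$

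The function $\mathcal H_\varepsilon$ is concave, and its derivative $\Pi_\varepsilon(-p/N)$ is $1/N$-Lipschitz. Along a Lipschitz path that is bounded in $L^\infty$ and has fixed $\varepsilon$,

$$\tfrac{d}{dt}\mathcal L_\varepsilon=\langle F_1,\dot p\rangle+\langle F_2,\dot y\rangle .$$

So $\mathcal L_\varepsilon$ varies by at most $C\delta^{1-a}$ along each path of Theorem 3 with $\mathcal I=\{\varepsilon\}$.

If $u$ is $\delta$-stationary and $w=(y_u,p_u)$, then $\|F(w,\varepsilon)\|_2\le\delta/N$, and

$$J_\varepsilon(u)-\mathcal L_\varepsilon(w)=\int_\Omega\big[\mathcal H_\varepsilon(p_u+e)-e\,\mathcal H_\varepsilon'(p_u+e)-\mathcal H_\varepsilon(p_u)\big]dx\in\big[0,\tfrac{\delta^2}{2N}\big].$$

The costs are therefore covered by $C\delta^{-2a}$ intervals of length $\delta$. Since $a$ is arbitrary, Theorem 2 follows.

A stationary control satisfies $|u|\le|p_u|/N+N^{-1/2}$. By elliptic bootstrapping, a bound on $\|u\|_2$ thus bounds $(y_u,p_u)$ in every $W^{2,s}$, $s<\infty$, uniformly in $\varepsilon$. Hence the stationary values below any $R$ have box dimension zero. This gives (i), because $J_0$ is continuous.

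For (ii), take $u=\Pi_0(-p/N)$ along a path of Theorem 3 with $\mathcal I=\{0\}$. Monotonicity of $\phi$ gives $\|y_u-y\|_2\le C\|F_1\|_2$, so $J_0(u)=\mathcal L_0(y,p)+O(\delta)$. Thus $J_0$ varies by at most $C\delta^{1-a}$. Now replace $a$ by $\min\{a,1\}/2$ and $\delta$ by a small multiple of $\delta^2$. ∎

Hypothesis (H) is used only through the following lemma. It quantifies the classical observation that $g=0$ almost everywhere on $\{p_u=0\}$ when $u$ is stationary for $(\mathcal{CP}_0)$.

**Lemma 4.** *Assume (H), and let $\kappa:=\min\{\kappa_0,1\}/256$. If $\|w\|_{C^{2,1/2}(\overline\Omega)}\le M$ and $\|F(w,\varepsilon)\|_\infty\le Mh$, then*

$$|\{x:\ |p(x)|+\sqrt\varepsilon+h\le t\}|\le C_M\,t^\kappa\qquad\text{for all }t>0 .$$

*Proof.* We may assume $h,\sqrt\varepsilon\le t\le1$. Let $v$ be bounded in $C^{1,1/2}$, and extend it to a cube. Cut each line parallel to the $i$-th axis into intervals of length $ct^{1/2}$, with $c$ small.

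If $|\partial_iv|>t^{1/4}$ somewhere on such an interval, then $|\partial_iv|\ge t^{1/4}/2$ on all of it. The set $\{|v|\le Ct\}$ then occupies a length $O(t^{3/4})$ of that interval. Hence $|\partial_iv|\le t^{1/4}$ on $\{|v|\le Ct\}$, outside a set of measure $O(t^{1/4})$.

If $v$ is bounded in $C^{2,1/2}$, we can repeat this for $\partial_iv$. We get $|\Delta v|\le nt^{1/16}$ on $\{|v|\le Ct\}$, outside a set of measure $O(t^{1/16})$.

Apply this to $p$. The second component of $F$ gives $|y-\bar y|\le Ct^{1/16}$ on $\{|p|\le t\}$, outside the exceptional set. Apply it next to $y-\bar y$, and use

$$g=F_1-\Delta(y-\bar y)+\phi(y)-\phi(\bar y)-\Pi_\varepsilon(-p/N).$$

We obtain $|g|\le Ct^{1/256}$ on $\{|p|\le t\}$, outside a set of measure $O(t^{1/256})$. Conclude by (H). ∎

## 3. Semialgebraic approximation

A subset of $\mathbb R^d$ has *size at most $D$*, where $D\ge2$, if it is a Boolean combination of sign conditions on at most $D$ polynomials of degree at most $D$. The size of a function is that of its graph. Exponents written $c$ depend only on the number of variables.

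We use two standard facts [BPR, Chapters 5, 11 and 14].

- **(S1)** A set defined by a first order formula with a fixed number of free and quantified variables, in at most $D$ polynomials of degree at most $D$, has size at most $D^c$.
- **(S2)** A set of size at most $D$ is a union of at most $D^c$ cells of a cylindrical decomposition. The cells and the continuous functions bounding them have size at most $D^c$.

In particular, such a set meets each line in at most $D^c$ intervals. If its vertical fibres are finite, the $i$-th point of the fibre is a function of size at most $D^c$.

Moreover, two points of a cell contained in $[-1,1]^d$ are joined in that cell by a curve of length at most $D^c$. To see this, join their projections by induction. Then lift the curve using the graph defining the cell, or a convex combination of its two bounding graphs with affinely varying weight. The resulting curve has size at most $D^c$, so each coordinate has at most $D^c$ intervals of monotonicity.

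### 3.1 Sums and integrals

The next lemma is an approximate preparation theorem. The use of monotone derivatives is taken from the Yomdin–Gromov lemma [Gr]. Exact preparation theorems of polynomial complexity are proved in [BN].

**Lemma 5.** *Let $v_1,\dots,v_D:[0,1]^d\to[-1,1]$ have size at most $D$, and let $|\alpha_j|\le2^D$. Each of the functions*

$$\sum_j\alpha_jv_j\qquad\text{and}\qquad x'\mapsto\int_0^1v_1(x',t)\,dt$$

*is within $2^{-D}$, in $L^1$, of a function of size at most $D^c$.*

*Proof. Step 1: one variable.* Fix $v=v_j$. List the polynomials $Q(x',t,z)$ describing its graph, together with all their $z$-derivatives.

Each fibre of the graph is a single point. So at every point of the graph, some listed polynomial satisfies $Q=0\ne Q_z$. Select the first such $Q$.

On a $t$-interval where $v$ is continuous and the selected $Q$ is constant, $v$ is analytic in $t$. Implicit differentiation gives

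$$\partial_t^{D+1}v=A/Q_z^{2D+1},$$

where $A$ is a polynomial of degree $O(D^2)$ evaluated on the graph.

Call $t$ a *breakpoint* if $t\in\{0,1\}$, or if, for some $j$, it has no neighbourhood on which $v_j$ is continuous and both $Q$ and the sign of $AQ_z$ are constant. The set of breakpoints has finite fibres, and size at most $D^c$ by (S1). Between consecutive breakpoints, every $\partial_t^Dv_j$ is monotone.

Let $t$ be at distance $\ell$ from the nearest breakpoint. On one side of $t$, $|\partial_t^Dv_j|$ stays above its value at $t$ over a length $\ell$. A $D$-th finite difference on that side is at most $2^D$ in absolute value, so

$$|\partial_t^Dv_j(x',t)|\le(2D/\ell)^D .$$

From each gap between breakpoints, discard two end pieces of relative length $2^{-D-1}$. Cut the rest, in fixed proportions, into $O(D)$ intervals, each at most $1/11$ as long as its distance to the ends of the gap.

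This gives at most $D^c$ disjoint, possibly empty intervals $(a_i(x'),b_i(x'))$. Their endpoints have size at most $D^c$, and they cover $[0,1]$ up to length $2^{-D}$. Let $L_l$ be the Lagrange basis for the nodes $l/(D+1)$, $1\le l\le D$, so that $|L_l|\le8^D$ on $[0,1]$. Put

$$v_{ijl}(x'):=v_j\big(x',a_i+\tfrac l{D+1}(b_i-a_i)\big).$$

On each nonempty interval, the interpolation error formula gives, for $0<s<1$,

$$\Big|v_j\big(x',a_i+s(b_i-a_i)\big)-\sum_lL_l(s)\,v_{ijl}(x')\Big|\le\frac{(2D/11)^D}{D!}\le2^{-D}.\tag{1}$$

*Step 2: all variables.* We claim that there are at most $D^c$ disjoint sets $E_\nu$, covering the cube up to measure $2^{-D}$, and maps $s_\nu:E_\nu\to\mathbb R^d$, all of size at most $D^c$, with this property: on $E_\nu$, each $v_j$ is within $2^{-D}$ of a polynomial in $s_\nu$ of degree at most $D^c$.

For $d=0$ this is trivial. For $d\ge1$, use Step 1 with $2D$ in place of $D$. Apply the induction hypothesis to all the $v_{ijl}$ simultaneously, with a large power of $D$ in place of $D$. Its error then absorbs the factor $\sum_l|L_l|$ in (1). Take the sets $\{x'\in E'_\nu,\ a_i<t<b_i\}$, with the additional coordinate $(t-a_i)/(b_i-a_i)$. This proves the claim.

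*Step 3.* Apply the claim with $4D$ in place of $D$. On each $E_\nu$, the sum $\sum\alpha_jv_j$ is approximated by a single polynomial in the $d$ functions $s_\nu$. Extend this approximation by zero outside the $E_\nu$. It has size at most $D^c$ by (S1), and the required accuracy.

Finally, integrate (1), again with $4D$ in place of $D$. This approximates $\int_0^1v_1\,dt$ by a linear combination of the functions $(b_i-a_i)v_{i1l}$, to which the result for sums applies. ∎

### 3.2 Tame sets of functions

Functions on $\Omega$ are extended by zero to a fixed cube, and vector functions are treated componentwise.

**Definition.** A set $\mathcal F$ of functions on a cube is *tame* if it is bounded in $L^\infty$ and, for each $a>0$, there is $C_a$ with this property: for every $\delta\in(0,1)$, every $v\in\mathcal F$ is within $\delta$, in $L^1$, of a function of size at most $C_a\delta^{-a}$.

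By truncation, the approximations can be taken uniformly bounded.

**Lemma 6.**

(a) *Suppose $|\partial^\alpha\psi|\le C_\alpha\tau^{-|\alpha|}$ for all $\alpha$. On a ball of radius $O(\tau)$, $\psi$ is uniformly within $\delta$ of a function of size $C_a\delta^{-a}$, with $C_a$ independent of $\tau$. Bounded sets in $C^\infty$ are tame, and so is $\{1_\Omega\}$.*

(b) *Tameness is preserved by adding dummy variables and by integrating in some variables. It is also preserved by applying a fixed smooth function, or a fixed locally Lipschitz semialgebraic function, to finitely many tame arguments.*

(c) *Let $\mathcal F$ be bounded in $L^\infty$, and let $c_0$ be fixed. Suppose that for every $K$ there are a tame set $\mathcal F_K$ and a constant $C_K$ with the following property. For all small dyadic $\tau$, each $v\in\mathcal F$ is within $C_K\tau^K$, in $L^1$, of a linear combination of at most $C_K\tau^{-c_0}$ elements of $\mathcal F_K$, with coefficients bounded by $\tau^{-C_K}$. Then $\mathcal F$ is tame.*

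*Proof.* (a) Use Taylor polynomials of large fixed degree $m$ on cubes of side comparable to $\tau\delta^{1/(m+1)}$. For $1_\Omega$, approximate a smooth defining function of $\Omega$ and take the set where the approximation is positive.

(b) This follows from (a), (S1) and Lemma 5, since $2^{-D}\le\delta$ when $D\ge C\delta^{-a}$.

(c) For small $\tau$, approximate each term within $\tau^{K+C_K+c_0}$ by a function of size at most $1/\tau$. Lemma 5 then approximates $v$ within $C_K'\tau^K$ by a function of size $C_K'\tau^{-c(c_0+1)}$. This exponent does not depend on $K$, which is arbitrary. ∎

### 3.3 Tame operators

We now allow functions $v(\eta,x)$ depending on a parameter $\eta$ in a cube of fixed dimension. A set of linear operators acting in $x$ is *tame* if applying all its elements to a tame set gives a tame set. Sums and products of tame sets of operators are tame. So is multiplication by the elements of a tame set of functions.

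For dyadic $\tau$, let $P_\tau$ average over each grid cube of side $\tau$ contained in $\Omega$, and give zero elsewhere. The Poincaré inequality, and the trace inequality in a boundary strip, give

$$\|(I-P_\tau)v\|_2\le C\tau^{1/2}\|v\|_{H^1(\Omega)}.\tag{2}$$

Each individual $P_\tau$ is tame, and $P_\tau P_{\tau_0}=P_{\tau_0}$ for $\tau\le\tau_0$.

**Lemma 7.** *Let $\mathcal K$ range over a tame set of operators of norm at most $1/2$ on both $L^2$ and $L^\infty$. Suppose that $\|(I-P_\tau)\mathcal K\|_{L^2\to L^2}\le C\tau^{1/2}$, uniformly, for small $\tau$. Then the operators $U=(I-\mathcal K)^{-1}$ form a tame set.*

*Proof.* The splitting is that of two-grid methods for integral equations [At]. Write $P=P_\tau$ and $B=(I-(I-P)\mathcal K)^{-1}$. From $U=B+BP\mathcal KU=B+UP\mathcal KB$ we get

$$U=B+BPUP\mathcal KB .$$

Replace $B$ by the first $2K$ terms of its Neumann series, at the price of an error $O(\tau^K)$ on $L^2$. Expand the products, and group everything between the first and the last $P$.

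This leaves at most $C_K$ terms of the form $\mathcal K^i$ or $\mathcal K^iPLP\mathcal K^j$, where $i,j\le2K$ and $\|L\|_{L^2\to L^2}\le C_K$. Applied to $v$, the second form is

$$\sum_{Q,Q'}\alpha_{QQ'}\,(\mathcal K^i1_Q)(x)\int_{Q'}(\mathcal K^jv)(\eta,x')\,dx',\qquad|\alpha_{QQ'}|\le C_K\tau^{-n},$$

with an additional sum over components for systems. There are $O(\tau^{-2n})$ summands.

The indicators of all cubes form a tame set. So, for fixed $K$, the functions in this sum lie in one tame set, independent of $\tau$. Lemma 6(c) applies with $c_0=2n$. ∎

**Lemma 8.** *For large $\lambda$, the Dirichlet resolvent $G=(\lambda-\Delta)^{-1}$ is tame.*

*Proof. Step 1: a parametrix.* Let $\Gamma$ be the decaying fundamental solution of $\lambda-\Delta$. Let $\varrho$ be a smooth function equal, in a collar of $\partial\Omega$, to the signed distance, positive inside. Let $\theta(x)=x-2\varrho\nabla\varrho$ be the reflection, and let $\chi$ be a cutoff supported in the collar and equal to $1$ near $\partial\Omega$.

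For $v\in L^2(\Omega)$ put $\psi=\Gamma*v$ and $Ev=\psi-\chi\,(\psi\circ\theta)$. Then $Ev\in H^2\cap H_0^1(\Omega)$. Since $\lambda\psi=\Delta\psi$ outside $\overline\Omega$,

$$(\lambda-\Delta)Ev=v+Rv,\qquad Rv=\sum_{|\alpha|\le2}a_\alpha\,(\partial^\alpha\psi)\circ\theta .$$

The coefficients $a_\alpha$ are smooth and independent of $\lambda$. Those of second order are the entries of $\chi(D\theta D\theta^T-I)$. They are $O(\varrho)$, because $D\theta$ is orthogonal on $\partial\Omega$.

For $x\in\Omega\cap\operatorname{supp}\chi$ and $x'\in\Omega$ we have $\varrho(x)\le|\theta(x)-x'|$. The kernel of $R$ is thus bounded by $Cm(\theta(x)-x')$, where

$$m(z)=|\Gamma(z)|+|\nabla\Gamma(z)|+|z|\,|\nabla^2\Gamma(z)| .$$

Scaling gives $\int m\le C\lambda^{-1/2}$. By Schur's test, $R$ has norm at most $1/2$ on $L^2$ and $L^\infty$ for large $\lambda$. Fix such a $\lambda$. Then $G=E(I+R)^{-1}$.

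Caccioppoli's inequality for the second derivatives of $\psi$, with cutoff $\min\{\operatorname{dist}(\cdot,\Omega),1\}$, bounds $\operatorname{dist}(\cdot,\Omega)\nabla^3\psi$ in $L^2$ on the outer collar by $C\|v\|_2$. Hence $R$ maps $L^2$ boundedly into $H^1$. By (2) and Lemma 7, it remains to show that $E$ and $R$ are tame.

*Step 2: the kernels.* The operator $R$ and the two terms of $E$ have kernels

$$\mathsf k(x,x')=\sum_{|\alpha|\le2}a_\alpha(x)\,\partial^\alpha\Gamma(\theta(x)-x'),\qquad|\mathsf k|\le C|\theta(x)-x'|^{1-n},$$

with smooth coefficients, and with $\theta$ the reflection or the identity. Using a smooth dyadic partition of unity, split $\mathsf k=\sum_j\mathsf k_j$, with $|\theta(x)-x'|\approx2^{-j}$ on the support of $\mathsf k_j$.

The set $\{2^{-nj}\mathsf k_j\}$ is tame. Indeed, if $2^{-j}\le\delta$, the function is $O(\delta)$ in $L^1$. Otherwise, use Lemma 6(a) to approximate the $j$-th piece of $2^{-nj}\partial^\alpha\Gamma$ and the coefficients within $\delta$, and $\theta$ within $\delta^2$, all uniformly.

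On bounded functions, the terms with $2^{-j}<\tau^K$ contribute $O(\tau^K)$. There are $O(K\log(1/\tau))$ other terms. Conclude by Lemma 6(b) and (c). ∎

## 4. Restoration and error estimation

We now prove Theorem 3. Fix $M$. Unless indicated otherwise, constants may depend on $M$ and on the data.

### 4.1 Reduction to finitely many variables

Write $\varepsilon=\mu^2$ and $\Pi(t,\mu)=\Pi_{\mu^2}(t)$, for $|\mu|\le2$. With $\lambda$ and $G$ as in Lemma 8, set

$$\mathcal N(w,\mu):=\begin{pmatrix}\lambda y-\phi(y)+f+\Pi(-p/N,\mu)\\ \lambda p-\phi'(y)p+y-\bar y\end{pmatrix},\qquad T(w,\mu):=G\mathcal N(w,\mu).$$

Thus $F=\mathcal N-(\lambda-\Delta)w$. We omit $\mu$ when it is fixed.

Let $(w,\mu^2)\in\mathcal Z(M,\delta)$, with $\mu\ge0$. The operator $G$ maps $L^{s_j}$ to $L^{s_{j+1}}$, where $1/s_j=1/2-j/(2n)$ and $0\le j<n$. Hence $w':=T^n(w)$ satisfies, for some $M_1=M_1(M)$,

$$\|w'\|_\infty\le M_1,\qquad\|w'-w\|_{H^2}+\|T(w')-w'\|_{H^2}+\|T(w')-w'\|_\infty\le C\delta.\tag{3}$$

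From now on, truncate $y$ and $p$ to $[-M_1-2,M_1+2]$ inside $\mathcal N$. This makes $\mathcal N$ bounded, and Lipschitz in $w$ with some constant $\Lambda$. When $\delta$ and $h$ are small, the truncation is inactive wherever we differentiate $\mathcal N$ or evaluate $F$ below.

For bounded $v$, the function $Gv$ is Lipschitz and vanishes on $\partial\Omega$. Together with (2), this lets us fix $P=P_{\tau_0}$ so that $\Lambda\|(I-P)G\|\le1/2$ on both $L^2$ and $L^\infty$.

Let $\zeta=(\xi,\mu)\in\mathbb R^k$, where $\xi$ ranges over the finite dimensional range of $P$. The contraction principle in $L^\infty$ defines a Lipschitz map $W$ by

$$W(\zeta)=\xi+(I-P)T(W(\zeta),\mu).\tag{4}$$

Note that $PW(\zeta)=\xi$. Put

$$V(\zeta):=T(W(\zeta),\mu),\qquad r(\zeta):=W(\zeta)-V(\zeta)=\xi-PV(\zeta).$$

Then $V$ is Lipschitz into $H^2$, and $r$ is a Lipschitz map into the range of $P$. Where the truncation is inactive,

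$$\|F(V(\zeta),\mu^2)\|_\infty=\|\mathcal N(V)-\mathcal N(W)\|_\infty\le C|r(\zeta)|.\tag{5}$$

For $w'$ as in (3), take $\zeta=(Pw',\mu)$. Then $w'$ solves (4) up to $O(\delta)$ in $L^\infty$, so $\|w'-W(\zeta)\|_\infty\le C\delta$. For small $\delta$ we conclude that

$$\|w-V(\zeta)\|_{H^2}\le C\delta,\qquad|r(\zeta)|\le C_1\delta,\qquad\|W(\zeta)\|_\infty\le M_1+1.\tag{6}$$

### 4.2 Approximation in the space variable

**Lemma 9.** *When $\zeta$ ranges over a bounded set, the functions $x\mapsto W(\zeta)(x)$ form a tame set.*

*Proof.* We have $W=r+G\mathcal N(W)$. The functions $r$ are bounded and piecewise constant on a fixed grid, so they form a tame set.

Fix $K$. For a grid cube $Q$ of side $\tau$ and centre $x_Q$, let

$$B_i=\Omega\cap B(x_Q,2^{K-i}\sqrt n\,\tau),\qquad v_i=1_{B_{i+1}}G\big(1_{\Omega\setminus B_i}\mathcal N(W)\big).$$

The function $G(1_{\Omega\setminus B_i}\mathcal N(W))$ is bounded, vanishes on $\partial\Omega$, and is annihilated by $\lambda-\Delta$ in $B_i$. Rescaled interior and boundary estimates bound its derivatives of order $j$ by $C_{j,K}\tau^{-j}$, within three quarters of the radius of $B_i$. After multiplication by a cutoff and smooth extension across $\partial\Omega$, Lemma 6(a) shows that the $v_i$ form a tame set, as $\tau$, $Q$ and $\zeta$ vary.

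Define $w_0=0$ and

$$w_{i+1}=r+v_i+G\big(1_{B_i}\mathcal N(w_i)\big).$$

By Lemmas 6 and 8, the functions $1_Qw_K$ lie in a tame set depending only on $K$.

On $B_{i+1}$, the function $W$ satisfies the same recursion, with $W$ in place of $w_i$. Since $G$ maps $L^n$ to $L^\infty$,

$$\|W-w_{i+1}\|_{L^\infty(B_{i+1})}\le C_K\,\tau\,\|W-w_i\|_{L^\infty(B_i)} .$$

Thus $|W-w_K|\le C_K\tau^K$ on $Q\cap\Omega$. Sum over the $O(\tau^{-n})$ cubes and apply Lemma 6(c). ∎

### 4.3 Approximation in the parameters

The restoration argument of [BS] corrects a residual with one fixed linear operator. We do this a fixed number of times, linearizing the penalized system with parameter $(\mu_0+h)^2$. As for semismooth Newton methods [Ul], a measure estimate makes each correction gain a power of $h$.

**Proposition 10.** *Assume (H). For every $K$ there is $h_K>0$ with the following property. Let $h\le h_K$, and let $\zeta_0=(\xi_0,\mu_0)$ satisfy*

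$$0\le\mu_0\le1,\qquad\|W(\zeta_0)\|_\infty\le M_1+1,\qquad|r(\zeta_0)|\le h.$$

*Then $\eta\mapsto|r(\zeta_0+h\eta)|$ is within $h^K$, in $L^1([-1,1]^k)$, of a function of size at most $1/h$.*

*Proof. Step 1: the linearization.* Write $W_0=W(\zeta_0)=(y_0,p_0)$ and $\omega:=|p_0|+\mu_0+h$.

By Schauder estimates, $T^2(W_0)$ is bounded in $C^{2,1/2}(\overline\Omega)$. In $L^\infty$, it is within $Ch$ of $W_0$ and its residual $F$ is $O(h)$. Lemma 4 therefore gives

$$|\{\omega\le t\}|\le Ct^\kappa\qquad\text{for all }t>0.\tag{7}$$

Splitting at $\omega=\sqrt h$, we deduce that $\|h/\omega\|_n\le Ch^\beta$, with $\beta=\kappa/(2n)$.

The function $\partial_t\Pi$ is homogeneous of degree zero and smooth away from the origin. So, for $(t,\mu)\ne0$ and $\mu'>0$,

$$|\partial_t\Pi(t,\mu)-\partial_t\Pi(t',\mu')|\le C\,\frac{|t-t'|+|\mu-\mu'|}{|t'|+\mu'} .\tag{8}$$

Let $A(x)$ be the Jacobian matrix of $w\mapsto\mathcal N(w,\mu_0+h)$ at $W_0(x)$. These matrices form a tame set as $\zeta_0$ and $h$ vary. For three of the entries this follows from Lemmas 6 and 9.

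For the remaining entry, approximate $p_0$ within $t^{1+1/\kappa}$ in $L^1$, and substitute the approximation in $\partial_t\Pi(-\,\cdot/N,\mu_0+h)$. The resulting error is $O(t)$ in $L^1$: use (7) where $\omega\le t^{1/\kappa}$, and (8) elsewhere.

The operators $\mathcal K=(I-P)GA$ thus form a tame set, and they have norm at most $1/2$ on $L^2$ and $L^\infty$. For $\tau\le\tau_0$ we have $(I-P_\tau)\mathcal K=(I-P_\tau)GA$. By (2) and Lemma 7, the operators $(I-\mathcal K)^{-1}$ form a tame set.

*Step 2: restoration.* For $\zeta=(\xi,\mu)=\zeta_0+h\eta$, put $e=W(\zeta)-W_0$. Then $\|e\|_\infty\le C_2h$. By (4), $e$ is a fixed point of

$$\Psi(e):=(I-\mathcal K)^{-1}\Big(\xi-\xi_0+(I-P)G\big[\mathcal N(W_0+e,\mu)-\mathcal N(W_0,\mu_0)-Ae\big]\Big).$$

For $\|e_1\|_\infty,\|e_2\|_\infty\le2C_2h$, estimate (8) gives, pointwise,

$$\big|\mathcal N(W_0+e_1,\mu)-\mathcal N(W_0+e_2,\mu)-A(e_1-e_2)\big|\le C\,\frac h\omega\,|e_1-e_2| .$$

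Since $G$ maps $L^n$ to $L^\infty$, the map $\Psi$ has Lipschitz constant $Ch^\beta$ on this ball. For small $h$, the iterates $\Psi^j(0)$ therefore stay in the ball, and

$$\|e-\Psi^j(0)\|_\infty\le C_2h\,(Ch^\beta)^j .$$

Fix $j$ with $j\beta\ge K$. Then $r(\zeta)$ is uniformly within $C_Kh^{K+1}$ of

$$r_j(\eta):=\xi-PT\big(W_0+\Psi^j(0),\mu\big).$$

This function of $\eta$ is built by a fixed number of operations, each of which preserves tameness. So the functions $|r_j|$ form a tame set as $\zeta_0$ and $h$ vary. Approximate them within $h^K/2$, taking $a=1/(2K)$ in the definition. The size is $O(h^{-1/2})$, which is at most $1/h$ for small $h$. ∎

### 4.4 Proof of Theorem 3

The exponents $c$ below depend only on $k$, hence only on $M$ and the data. Fix a large integer $K_0$, and put $h=\delta^{1/K_0}$.

We may assume that $\delta$ is small. Indeed, $\mathcal Z(M,1)$ is bounded in $H^2$, so for $\delta$ bounded below straight segments suffice.

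The parameters $\zeta$ arising in (6) form a bounded set. Cover it by $Ch^{-k}$ cubes $\zeta_0+h[-\frac12,\frac12]^k$ centred at its points. Fix one of these cubes, and let

$$\sigma(\eta):=|r(\zeta_0+h\eta)|.$$

This function is Lipschitz, uniformly in $h$ and $\zeta_0$. Proposition 10, with $K=(2k+1)K_0$, provides $\tilde\sigma$ of size at most $1/h$ such that

$$|\{|\sigma-\tilde\sigma|>\delta\}|<\delta^{2k}.\tag{9}$$

Choose $C_3$ so that $\sigma(\eta)\le C_1\delta$ implies $\sigma\le(C_3-1)\delta$ on $\eta+[-\delta,\delta]^k$. Let $Y$ be the set of $\eta\in[-\frac12,\frac12]^k$ such that $\eta+[-\delta,\delta]^k$ contains an axis-parallel cube of side $\delta^2$ on which $\tilde\sigma\le C_3\delta$.

By (S1), $Y$ has size at most $h^{-c}$. We claim that

$$\{\sigma\le C_1\delta\}\cap[-\tfrac12,\tfrac12]^k\ \subset\ Y\ \subset\ \{\sigma\le C\delta\}.\tag{10}$$

By (9), every cube of side $\delta^2$ contains a point where $|\sigma-\tilde\sigma|\le\delta$. Since $\sigma$ is Lipschitz, this gives the second inclusion.

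For the first, let $\sigma(\eta)\le C_1\delta$. The part of $\eta+[-\delta,\delta]^k$ where $\tilde\sigma>C_3\delta$ has measure less than $\delta^{2k}$ and size at most $h^{-c}$. Thicken it by $\delta^2/2$ along each axis in turn.

At every stage the set meets each line in at most $h^{-c}$ intervals. The thickened set therefore has measure at most

$$\delta^{2k}+Ch^{-c}\delta^{k+1}.$$

This is less than $\delta^k$ when $K_0>c$ and $\delta$ is small. So some point of $\eta+[-\delta/2,\delta/2]^k$ lies outside the thickened set, and it is the centre of the required cube. This proves (10).

Intersect $Y$ with the conditions $\mu\ge0$ and $\mu^2\in\mathcal I$. By (S2), the result is a union of at most $h^{-c}$ cells. Any two points of a cell are joined within it by a curve of length at most $h^{-c}$.

By (5) and (10), the map $\zeta\mapsto(V(\zeta),\mu^2)$ sends these curves to paths in $\mathcal Z(C,C\delta)\cap\{\varepsilon\in\mathcal I\}$, of length at most $Ch^{-c}$.

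Finally, assign each $(w,\varepsilon)\in\mathcal Z(M,\delta)$ with $\varepsilon\in\mathcal I$ to a cell containing its parameter $\zeta$. By (6), the segment from $w$ to $V(\zeta)$ has length $O(\delta)$ and lies in $\mathcal Z(C,C\delta)$.

We have obtained at most $Ch^{-k-c}$ subsets, with connecting paths of length at most $Ch^{-c}$. Taking $K_0>(k+c)/a$ finishes the proof. ∎

## 5. Logarithmic barrier

Without convexity, a branch of the central path can turn back in $\varepsilon$. The next result allows this.

**Corollary 11.** *Assume (H). Let $t\in[0,\infty)\mapsto(u(t),\varepsilon(t))\in L^2\times(0,1]$ be continuous and bounded. Suppose that $u(t)$ is stationary for $(\mathcal{CP}_{\varepsilon(t)})$ and that $\varepsilon(t)\to0$.*

(i) *$J_0(u(t))$ converges to a stationary value of $(\mathcal{CP}_0)$.*

(ii) *For every $a>0$ there is $C$ such that, for $0<\delta\le1$, any two points $(y_{u(t)},p_{u(t)},\varepsilon(t))$ of the branch are joined by a path in $\mathcal Z(C,C\delta)$ of length at most $C\delta^{-a}$.*

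*Proof.* The states and adjoint states are bounded in every $W^{2,s}$, so the controls form a relatively compact set. The set of their limit points as $t\to\infty$ is therefore nonempty, compact and connected. It consists of stationary controls of $(\mathcal{CP}_0)$, and Theorem 1 gives (i).

For (ii), intersect the subsets of Theorem 3, for $\mathcal I=[0,1]$, with the arc between the two points. Their closures cover a connected set, so the two points are linked by a chain of distinct subsets whose consecutive closures meet. Follow the paths of Theorem 3 inside each subset, and pass between subsets by segments of length at most $\delta$. The total length is at most $C\delta^{-2a}$, and $a$ is arbitrary. ∎

For $n\le3$, consider the proximal gradient method with $u^0=1$ and step $\gamma$:

$$u^{j+1}=\operatorname*{argmin}_{u\in\mathcal U_+}\int_\Omega\Big[(Nu^j+p_{u^j})\,u+\frac{(u-u^j)^2}{2\gamma}-\varepsilon\log u\Big]dx .$$

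For $\varepsilon=0$ this is the projected gradient method. The usual nonconvex analysis gives $O(\delta^{-2})$ iterations, and that exponent is sharp for general smooth functions [CGT].

**Corollary 12.** *Assume (H) and $n\le3$. Fix a sufficiently small $\gamma>0$ and any $a>0$. There is $C$ such that, for all $\varepsilon\in[0,1]$ and $\delta\in(0,1]$, all but at most $C\delta^{-1-a}$ iterates are $\delta$-stationary for $(\mathcal{CP}_\varepsilon)$.*

*Proof.* The sublevel sets $\{J_\varepsilon\le J_0(1)\}$ lie in one ball of $L^2$. For $\gamma\le1$, one step from this ball stays in a larger fixed ball. On that ball, since $n\le3$, states and adjoint states are bounded in $L^\infty$, and $\nabla J_0$ has some Lipschitz constant $L$.

Take $\gamma\le\min\{1,1/L\}$ and put $d_j=\|u^{j+1}-u^j\|_2$. The descent inequality gives

$$J_\varepsilon(u^{j+1})\le J_\varepsilon(u^j)-d_j^2/(2\gamma).$$

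The optimality condition of the step shows that $u^{j+1}$ is $(L+1/\gamma)d_j$-stationary.

Consider the indices with $t/2<d_j\le t$, for small $t$. By Theorem 2, the values $J_\varepsilon(u^{j+1})$ lie in $Ct^{-a}$ intervals of length $Ct$. They are separated from one another by at least $t^2/(8\gamma)$, so there are at most $Ct^{-1-a}$ of them.

The number of steps larger than a fixed constant is bounded, by the descent inequality. Summing over dyadic $t$ down to a small multiple of $\delta$ completes the proof. ∎

**What is not proved.** The constants are not explicit, and I do not know whether (H) can be dropped. For analytic data one would like finitely many stationary values below each level, and convergence of the controls themselves along the central path. Neither follows from the arguments above.
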